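# Primal recovery with short memory in multi-agent dual decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed dual decomposition algorithm of Falsone, Margellos, Garatti and Prandini, in which agents exchange multipliers over a time-varying network and recover a primal solution by averaging their past decisions. We ask how much of the past they need. For every admissible step-size sequence, we determine up to a constant factor the worst-case error of the average over any window of iterations. With step-size $1/(k+1)$ and the last $N$ iterates, this error is of order $1/\sqrt N+1/\log k$. Thus about $\log^2k$ iterates are as good as the whole history, whereas earlier recovery conditions require a fixed fraction of it. For regular step-sizes we characterize all averaging rules that always recover an optimum: the total variation of the weights must vanish, and different agents' weights must asymptotically coincide. Finally, the exact proximal variant of the algorithm can always dispense with averaging if and only if the difference of consecutive mixing matrices tends to zero.

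## 1 Introduction

This paper concerns networks of agents that minimize a sum of private convex costs subject to constraints on shared resources. In dual decomposition the resources are priced, and each agent repeatedly computes its best response to the current prices. The prices converge, but without strict convexity the responses may oscillate forever. A primal solution is therefore extracted by averaging, both in centralized schemes [2,3] and in distributed ones [1,4].

Falsone, Margellos, Garatti and Prandini [1] prove that the average of the entire history approaches the optimal set over a time-varying network. Two further features of their paper motivate ours. In their numerical study, each agent discards its history once, at a time of its own, and this *refresh* markedly improves the estimate. They also present their iteration as an approximation of a max–min proximal step, whose primal iterates they do not study.

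How often can the agents discard their history? Can they do so independently of one another? Would they need any history under the max–min step? We answer these questions without assuming smoothness, strict convexity or an error bound.

The most general recovery conditions known to us are those of Sherali and Choi [5], extended to convex programs by Gustavsson, Patriksson and Strömberg [6]. Our results differ from them as follows.

- **a.** In [5,6] the ratio of averaging weight to step-size must be non-decreasing along the history and uniformly bounded. For step-size $1/(k+1)$, this forces the average to involve a fixed fraction of all iterates. We show that any window whose length tends to infinity suffices, however slowly it grows.
- **b.** The conditions in [5,6] are sufficient, while ours are also necessary. They allow agent-dependent weights and do not depend on which regular step-size is used.
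- **c.** We give matching upper and lower error bounds for every window and every step-size sequence admitted in [1].

Sliding and restarted averages are also used in [7,8], with a constant step-size, to speed up convergence on problems with additional structure. Our total variation condition is the one that defines Lorentz's strongly regular summability methods [10]. Table 1 collects the comparison.

| | [5,6] | [7] | [1] | This paper |
|---|---|---|---|---|
| Communication | C | C | V | V |
| Step-size | vanishing | constant | vanishing | vanishing |
| Strong convexity | no | yes | no | no |
| Iterates averaged at time $k$ | order $k$ | order $k$ | order $k$ | any $N(k)\to\infty$ |
| Conditions on weights | sufficient | specific rules | specific rules | necessary and sufficient |

*Table 1. C stands for centralized and V for a time-varying network. For vanishing step-sizes, the fourth row refers to $1/(k+1)$.*

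Our analysis is also related to work on the trajectories of subgradient methods. Cancellation of subgradients is established in [11] for a class of nonconvex functions, over windows whose accumulated step-size diverges. In our windows it may tend to zero. The closest estimates are in [12, Appendix D.2] and [13], where the motion near the last iterate of centralized methods with constant step-size is controlled, on the scale $\sqrt N$, by a recursion over nested windows. Those papers concern objective values rather than primal recovery.

We instead use a single Lyapunov function, which yields a sharp bound for non-constant step-sizes. Its ingredients have precedents in last-iterate analysis: a moving comparison point [14], midpoints as comparison points [15], and the remaining step-size sum as a proximal parameter [16].

The max–min step is the method of [17] applied to the dual problem. Other distributed algorithms avoid averaging by maintaining allocation or correction variables, e.g. [18,19]. Here we determine exactly when the multipliers alone are enough.

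Section 2 describes the set-up and states the results, and Section 3 proves them. Section 4 works out examples, and Section 5 lists what remains open.

## 2 Distributed primal recovery

### 2.1 Problem statement and averaging schemes

A network of $m\ge2$ agents has to solve

$$
\min_{x\in X}\ f(x)=\sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad g(x)=\sum_{i=1}^m g_i(x_i)\le0, \tag{1}
$$

where $X=X_1\times\dots\times X_m$, $X_i\subset\mathbb R^{n_i}$, and $g_i$ takes values in $\mathbb R^p$. For $\lambda\in\mathbb R^p_+$ let

$$
L_i(x_i,\lambda)=f_i(x_i)+\lambda^\top g_i(x_i),\qquad \varphi_i(\lambda)=\min_{x_i\in X_i}L_i(x_i,\lambda),
$$

and put $L=\sum_iL_i$ and $\varphi=\sum_i\varphi_i$. Norms are Euclidean unless indicated, and $[\cdot]_+$ is the componentwise positive part.

**Algorithm 1** (from [1]). Starting from $\lambda_i(0)\ge0$, each agent computes

$$
\begin{aligned}
\ell_i(k)&=\textstyle\sum_j a^i_j(k)\lambda_j(k),\\
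x_i(k+1)&\in\arg\min_{x_i\in X_i}L_i(x_i,\ell_i(k)),\\
\lambda_i(k+1)&=[\ell_i(k)+c(k)g_i(x_i(k+1))]_+ .
\end{aligned} \tag{2}
$$

**Algorithm 2.** The second line of (2) is replaced by

$$
x_i(k+1)\in\arg\min_{x_i\in X_i}\Big\{f_i(x_i)+\frac1{2c(k)}\big\|[\ell_i(k)+c(k)g_i(x_i)]_+\big\|^2\Big\}. \tag{3}
$$

In Algorithm 2, $x_i(k+1)$ minimizes $L_i(\cdot,\lambda_i(k+1))$ over $X_i$. To see this, take the segment from $x_i(k+1)$ to any $x_i\in X_i$, and replace $f_i$ and $g_i$ in (3) by their chords along it. This majorizes the cost, with equality at the initial point. The derivative of the majorant there is thus nonnegative, and it equals $L_i(x_i,\lambda_i(k+1))-L_i(x_i(k+1),\lambda_i(k+1))$.

Consequently $(x_i(k+1),\lambda_i(k+1))$ is a saddle point of $L_i(x_i,\lambda)-\|\lambda-\ell_i(k)\|^2/(2c(k))$. Algorithm 2 therefore implements the max–min step [1, eq. (5)].

A *run* is any sequence generated by an algorithm, with any initialization and any choice among minimizers. For $0\le s\le k$, write $N=k-s+1$ and define the average refreshed at time $s$ by

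$$
\tilde x(s,k)=\frac1{\sigma(s,k)}\sum_{r=s}^k c(r)x(r+1),\qquad \sigma(s,k)=\sum_{r=s}^kc(r).
$$

More generally, an *averaging rule* assigns to each agent $i$ and time $k$ a probability vector $w^i_k=(w^i_k(r))_{r\ge0}$ supported in $\{0,\dots,k\}$. Its output is

$$
\bar x_i(k)=\sum_r w^i_k(r)\,x_i(r+1).
$$

The total variation of a weight vector is $\mathrm{TV}(w)=w(0)+\sum_{r\ge0}|w(r+1)-w(r)|$.

### 2.2 Structural, step-size and communication assumptions

The first three assumptions are those of [1].

**Assumption 1 [Problem data].** Each $X_i$ is convex and compact. The functions $f_i$ and the components of $g_i$ are finite and convex on $\mathbb R^{n_i}$. Some point of the relative interior of $X$ satisfies $g\le0$, strictly in every non-affine component.

Under this assumption $L$ has a saddle point $(x^\star,\lambda^\star)$. We denote the optimal value of (1) by $f^\star$ and its convex set of minimizers by $X^\star$. We measure accuracy by

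$$
\mathcal E(x)=\|[g(x)]_+\|+|f(x)-f^\star|.
$$

By compactness and continuity, $\operatorname{dist}(x,X^\star)\to0$ as $\mathcal E(x)\to0$ with $x\in X$. Throughout, $M>0$ is a common upper bound on $\|\lambda^\star\|$, on all $\|\lambda_i(0)\|$, and on all $\|g_i(x_i)\|$ with $x_i\in X_i$.

**Assumption 2 [Step-size].** The sequence $c(k)$ is positive and non-increasing, $\sum_kc(k)=\infty$, and $S=\sum_kc(k)^2<\infty$.

**Assumption 3 [Network].** The matrices $A(k)=(a^i_j(k))_{i,j}$ are doubly stochastic with entries in $[0,1)$. All diagonal entries and all nonzero entries are at least $\eta>0$. The links $(j,i)$ with $a^i_j(k)>0$ for infinitely many $k$ form a strongly connected graph, and each of them is active at least once in any $T$ consecutive iterations.

By [20, Proposition 1], there are $\psi\ge1$ and $q\in(0,1)$, depending only on $m,\eta,T$, such that

$$
\big|[A(r+n-1)\cdots A(r)]_{ij}-1/m\big|\le\psi q^n\qquad(r,n\ge0). \tag{4}
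$$

Theorems 2 and 3 use one more assumption.

**Assumption 4 [Regular step-size].** The ratios $\theta_k=c(k+1)/c(k)$ tend to $1$, and $c(k)\le\kappa\,c(2k)$ for some $\kappa$ and all $k$.

Assumptions 2 and 4 hold for $c(k)=c(0)/(k+1)^\nu$ with $\nu\in(1/2,1]$.

### 2.3 Statement of the main results

The accuracy of a refreshed average is governed by

$$
\Gamma(s,k)=\sum_{r=0}^{s}\left(\frac{c(r)}{\sigma(r,k)}\right)^2 .
$$

**Theorem 1 [Error of refreshed averages].** *Let Assumptions 2 and 3 hold, and let $0\le s\le k$.*

1. *Under Assumption 1, every run of Algorithm 1 or 2 satisfies*
$$
\mathcal E(\tilde x(s,k))\le C\min\{1,\sqrt{\Gamma(s,k)}\},
$$
*where $C$ depends only on $M,m,\eta,T,c(0),S$.*
2. *There are a linear program satisfying Assumption 1 and a run of Algorithm 1, with $M=\max\{\sqrt2,\sqrt S\}$, such that every convex combination $x$ of $x(s+1),\dots,x(k+1)$ satisfies*
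$$
\|[g(x)]_+\|=m\min\{1,\sqrt{\Gamma(s,k)}\}.
$$

Thus no other way of averaging the window improves on $\tilde x(s,k)$ by more than a constant factor in the worst case. In the Appendix we show that, under Assumptions 2 and 4,

$$
\Gamma(s,k)\le\frac{2\kappa^2}{N}+\epsilon(k),\qquad\text{where }\epsilon(k)\to0. \tag{5}
$$

For $c(k)=c(0)/(k+1)^\nu$ with $\nu\in(1/2,1]$, we also show that

$$
\min\{1,\sqrt{\Gamma(s,k)}\}\asymp\frac1{\sqrt N}+\frac1{\sigma(0,k)}, \tag{6}
$$

with constants depending only on $c(0)$ and $\nu$. A window of order $\sigma(0,k)^2$ is therefore necessary and sufficient to match the worst-case order of the full average. This length is $\log^2k$ for $\nu=1$ and $k^{2-2\nu}$ for $\nu<1$.

Call an averaging rule *valid* for a class of problems if $\operatorname{dist}(\bar x(k),X^\star)\to0$ for every problem in the class, every network satisfying Assumption 3, and every run of Algorithm 1.

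**Theorem 2 [Valid averaging rules].** *Let Assumptions 2 and 4 hold.*

1. *A rule is valid for all problems that satisfy Assumption 1 and have a unique minimizer if and only if*
$$
\mathrm{TV}(w^i_k)\to0\quad\text{for every }i. \tag{7}
$$
2. *It is valid for all problems satisfying Assumption 1 if and only if (7) holds and*
$$
\|w^i_k-w^j_k\|_1\to0\quad\text{for all }i,j. \tag{8}
$$

**Theorem 3 [Recovery without averaging].** *Let Assumptions 2–4 hold.*

1. *If $A(k+1)-A(k)\to0$, then $\operatorname{dist}(x(k),X^\star)\to0$ for every run of Algorithm 2 on every problem satisfying Assumption 1.*
2. *Otherwise, there is a linear program satisfying Assumption 1, with one coupling constraint and a unique minimizer $x^\star$, on which no run of Algorithm 2 has $x(k)\to x^\star$.*

Since nonzero weights are at least $\eta$, the condition in part 1 makes the graph eventually constant. The graph may be directed, and its weights need not converge.

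## 3 Convergence and tightness analysis

We first bound the primal error by the mean velocity of the multipliers over the window, and then bound this velocity by $\sqrt\Gamma$. All three theorems rest on these two steps.

### 3.1 Error relations

In this subsection Assumptions 1–3 hold and either algorithm is used. Constants depend only on $M,m,\eta,T,c(0),S$. Define

$$
v(r)=\frac1m\sum_i\lambda_i(r),\qquad u_i(r)=\frac{\lambda_i(r+1)-\ell_i(r)}{c(r)}.
$$

Since $\ell_i(r)\ge0$, the properties of the projection give $\|u_i(r)\|\le M$, $u_i(r)\ge g_i(x_i(r+1))$, and

$$
\big(g_i(x_i(r+1))-u_i(r)\big)^\top\big(\lambda-\lambda_i(r+1)\big)\le0\qquad(\lambda\ge0). \tag{9}
$$

Double stochasticity gives

$$
v(r+1)-v(r)=\frac{c(r)}m\sum_iu_i(r)\ \ge\ \frac{c(r)}m\,g(x(r+1)). \tag{10}
$$

The first lemma is a standard consensus estimate, close to [1, Lemma 2].

**Lemma 1.** *There is a constant $K$ such that*

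$$
\Delta(r):=\max_i\|\lambda_i(r)-v(r)\|+Mc(r)\le K\sum_{j=0}^rq^{r-j}c(j). \tag{11}
$$

*With $\rho(r)=9MK\sum_{j=0}^rq^{r-j}c(j)^2$, we have for every $\lambda\ge0$*

$$
\|v(r+1)-\lambda\|^2\le\|v(r)-\lambda\|^2+\frac{2c(r)}m\big(\varphi(v(r))-L(x(r+1),\lambda)\big)+\rho(r). \tag{12}
$$

*Proof.* Unroll $\lambda_i(r+1)=\sum_ja^i_j(r)\lambda_j(r)+c(r)u_i(r)$ and the equality in (10). By (4),

$$
\|\lambda_i(r)-v(r)\|\le m\psi M\Big(q^r+\sum_{j<r}q^{r-1-j}c(j)\Big).
$$

This gives (11) with $K=M+m\psi M(1/c(0)+1/q)$.

Now omit the index $r$, mark time $r+1$ by a superscript $+$, and write $g_i=g_i(x_i^+)$. Both $\ell_i$ and $\lambda_i^+$ lie within distance $\Delta$ of $v$, and $x_i^+$ minimizes $L_i$ at one of these two multipliers. Since $L_i(x_i^+,\cdot)$ and $\varphi_i$ are $M$-Lipschitz, $L_i(x_i^+,v)\le\varphi_i(v)+2M\Delta$. By (9),

$$
\begin{aligned}
u_i^\top(v-\lambda)&\le g_i^\top(v-\lambda)+(u_i-g_i)^\top(v-\lambda_i^+)\\
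&\le L_i(x_i^+,v)-L_i(x_i^+,\lambda)+2M\Delta\\
&\le\varphi_i(v)-L_i(x_i^+,\lambda)+4M\Delta .
\end{aligned}
$$

Expanding $\|v^+-\lambda\|^2$ by (10) yields (12) with remainder $8Mc\Delta+M^2c^2\le9Mc\Delta$. This is at most $\rho(r)$, by (11) and because $c(r)\le c(j)$ for $j\le r$. ∎

Let $\Phi=-\varphi/m$, a convex function minimized over $\mathbb R^p_+$ at $\lambda^\star$. Since $L(x,\lambda)\ge\varphi(\lambda)$, inequality (12) implies

$$
\|v(r+1)-\lambda\|^2\le\|v(r)-\lambda\|^2+2c(r)\big(\Phi(\lambda)-\Phi(v(r))\big)+\rho(r). \tag{13}
$$

Put $R^2=4M^2+9MKS/(1-q)$, so that $\sum_r\rho(r)\le R^2$. Summing (13) with $\lambda=\lambda^\star$ gives $\|v(r)-\lambda^\star\|\le R$ for all $r$. By (11), all of $v(r)$, $\lambda_i(r)$ and $\ell_i(r)$ then have norm at most $D=M+R+Kc(0)/(1-q)$.

For a window $[s,k]$ define

$$
\delta(s,k)=\frac{\|v(k+1)-v(s)\|}{\sigma(s,k)},\qquad Q(s,k)=\sum_{r=s}^k\rho(r).
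$$

We omit the arguments $(s,k)$ when the window is fixed. The next lemma is the usual primal recovery argument [1,3], applied to a window.

**Lemma 2.** *For every window,*

$$
\mathcal E(\tilde x)\le m(1+D)\,\delta+\frac{mQ}{2\sigma}\qquad\text{and}\qquad\mathcal E(\tilde x)\le mM(1+2D).
$$

*Proof.* Convexity and (10) give $g(\tilde x)\le m(v(k+1)-v(s))/\sigma$. Hence $\|[g(\tilde x)]_+\|\le m\delta\le mM$. The saddle point inequality gives

$$
f(\tilde x)-f^\star\ge-\lambda^{\star\top}g(\tilde x)\ge-mD\delta .
$$

Sum (12) over the window with $\lambda=0$, and use $\varphi\le f^\star$ and convexity of $f$. This gives

$$
f(\tilde x)-f^\star\le\frac m{2\sigma}\big(\|v(s)\|^2-\|v(k+1)\|^2+Q\big)\le mD\delta+\frac{mQ}{2\sigma},
$$

and the first bound follows.

For the second, $x_i(r+1)$ minimizes $L_i$ at a multiplier of norm at most $D$. Thus $f_i(x_i(r+1))\le f_i(x_i^\star)+2MD$, and $f(\tilde x)-f^\star\le2mMD$. ∎

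Boundedness of the multipliers only gives $\delta\le2D/\sigma$, which is useless when $\sigma$ is small. The following lemma is the main step. It uses the history *before* the window to show that $v(s)$ is close to a point where $\Phi$ has a small slope.

**Lemma 3.** *Fix $s\le k$ and put $t_r=\sigma(\min\{r,s\},k)$. Suppose that $2c(r)\le t_r$ for all $r<s$. Define*

$$
y=\arg\min_{\lambda\ge0}\Big\{\Phi(\lambda)+\frac{\|\lambda-v(s)\|^2}{2t_s}\Big\},\qquad P=\frac{v(s)-y}{t_s}.
$$

*Then*

$$
\|P\|^2\le\frac{2R^2}{t_0^2}+\sum_{r<s}\frac{\rho(r)}{t_{r+1}^2}. \tag{14}
$$

*Proof.* Put $F=\Phi-\Phi(y)$. The optimality condition for $y$ reads

$$
F(\lambda)\ge P^\top(\lambda-y)\qquad(\lambda\ge0). \tag{15}
$$

For $r<s$ let $\alpha_r=2c(r)/t_r\in(0,1]$, and define points of $\mathbb R^p_+$ by

$$
\hat v(0)=\lambda^\star,\qquad\hat v(r+1)=(1-\alpha_r)\hat v(r)+\alpha_rv(r).
$$

Our Lyapunov function is

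$$
V_r=(v(r)-y)^\top(v(r)-\hat v(r))+t_rF(\hat v(r)),\qquad0\le r\le s.
$$

Apply (13) at the midpoint $\lambda=(y+\hat v(r+1))/2$. For every vector $v$,

$$
\|v-\lambda\|^2=(v-y)^\top(v-\hat v(r+1))+\tfrac14\|y-\hat v(r+1)\|^2,
$$

and convexity gives $2F(\lambda)\le F(\hat v(r+1))$. Therefore

$$
\begin{aligned}
(v(r+1)-y)^\top(v(r+1)-\hat v(r+1))\le{}&(v(r)-y)^\top(v(r)-\hat v(r+1))\\
&+c(r)F(\hat v(r+1))-2c(r)F(v(r))+\rho(r).
\end{aligned}
$$

Add $t_{r+1}F(\hat v(r+1))$ to both sides. Then use $t_{r+1}+c(r)=t_r$ together with

$$
\begin{aligned}
v(r)-\hat v(r+1)&=(1-\alpha_r)(v(r)-\hat v(r)),\\
t_rF(\hat v(r+1))&\le(1-\alpha_r)t_rF(\hat v(r))+2c(r)F(v(r)).
\end{aligned}
$$

The terms in $F(v(r))$ cancel, leaving

$$
V_{r+1}\le(1-\alpha_r)V_r+\rho(r).
$$

Since $0\le1-\alpha_r\le(1-c(r)/t_r)^2=(t_{r+1}/t_r)^2$, it follows that

$$
\frac{[V_{r+1}]_+}{t_{r+1}^2}\le\frac{[V_r]_+}{t_r^2}+\frac{\rho(r)}{t_{r+1}^2}. \tag{16}
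$$

It remains to estimate $V_s$ and $V_0$. By (15),

$$
V_s\ge t_sP^\top(v(s)-\hat v(s))+t_sP^\top(\hat v(s)-y)=t_s^2\|P\|^2 .
$$

The proximal map is non-expansive and fixes $\lambda^\star$, so $\|y-\lambda^\star\|\le R$. As $F(\lambda^\star)\le0$, we get $V_0\le\|v(0)-y\|\,\|v(0)-\lambda^\star\|\le2R^2$. Summing (16) proves (14). ∎

To express (14) in terms of $\Gamma$ we use the following elementary inequalities, proved in the Appendix:

$$
\frac1{\sigma(0,k)^2}\le\frac{\Gamma(s,k)}{c(0)^2},\qquad
\frac1N\le\frac{\sum_{r=s}^kc(r)^2}{\sigma(s,k)^2}\le\frac{4S}{c(0)^2}\,\Gamma(s,k). \tag{17}
$$

**Proposition 1.** *There are constants $\Gamma_0>0$ and $C_1$ such that every window with $\Gamma\le\Gamma_0$ satisfies*

$$
\delta+\sqrt Q/\sigma\le C_1\sqrt\Gamma .
$$

*Proof.* Choose $\Gamma_0\in(0,1/4]$ with $q':=q(1-\sqrt{\Gamma_0})^{-2}<1$. If $\Gamma\le\Gamma_0$, then $c(r)\le\sqrt{\Gamma_0}\,t_r$ for $r\le s$. Hence Lemma 3 applies, and $t_{r+1}\ge(1-\sqrt{\Gamma_0})t_r\ge t_r/2$ for every $r$.

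For $j\le r$ this gives $q^{r-j}/t_{r+1}^2\le4(q')^{r-j}/t_j^2$. Exchanging the order of summation,

$$
\sum_{r<s}\frac{\rho(r)}{t_{r+1}^2}+\frac Q{\sigma^2}
=\sum_{r=0}^k\frac{\rho(r)}{t_{r+1}^2}
\le\frac{36MK}{1-q'}\sum_{j=0}^k\frac{c(j)^2}{t_j^2}
\le\frac{36MK}{1-q'}\Big(1+\frac{4S}{c(0)^2}\Big)\Gamma,
$$

where the last step uses (17). By (14) and the first inequality in (17), both $\|P\|$ and $\sqrt Q/\sigma$ are at most a constant times $\sqrt\Gamma$.

Let $B=\max_{s\le r\le k+1}\|v(r)-y\|$. By (15), $\Phi(y)-\Phi(v(r))\le\|P\|B$ on the window. Sum (13) with $\lambda=y$ from time $s$ until the maximum is attained. This gives

$$
B^2\le\sigma^2\|P\|^2+2\sigma\|P\|B+Q,
$$

so $B\le(1+\sqrt2)\sigma\|P\|+\sqrt Q$. Finally, $\sigma\delta\le B+\sigma\|P\|$, and hence $\delta\le4\|P\|+\sqrt Q/\sigma$. ∎

### 3.2 Proof of Theorem 1

*Part 1.* If $\Gamma>\Gamma_0$, use the second bound of Lemma 2. Otherwise, combine its first bound with Proposition 1 and $Q/\sigma\le R\sqrt Q/\sigma$.

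*Part 2.* Take $p=n_i=s+1$, with standard basis $e_0,\dots,e_s$. Write $\tau_r=\sigma(r,k)$ for $r\le k$ and $\tau_{k+1}=0$. Define

$$
P_r=\sum_{j=0}^r\frac{c(j)}{\tau_j}e_j\quad(r\le s),\qquad
\xi_r=P_r-\frac{c(r+1)}{c(r)}e_{r+1}\quad(r<s),
$$

and set $P_r=\xi_r=P_s$ for $r\ge s$. Then $\|P_s\|^2=\Gamma$, and direct substitution gives

$$
\tau_rP_r-\tau_{r+1}P_{r+1}=c(r)\xi_r\qquad(0\le r\le k). \tag{18}
$$

Let $h=\min\{1,\Gamma^{-1/2}\}$ and $\bar\lambda=(c(0),\dots,c(s))$, and let $\mathbf 1$ be the all-ones vector. Give every agent the data

$$
X_i=h\operatorname{conv}\{0,\,-\mathbf 1/\sqrt p,\,\xi_0,\dots,\xi_s\},\qquad f_i(x_i)=-\bar\lambda^\top x_i,\qquad g_i(x_i)=x_i .
$$

The set $X_i$ contains a strictly negative vector, and so does its relative interior. Thus Assumption 1 holds. Moreover $(0,\bar\lambda)$ is a saddle point, $\|\bar\lambda\|\le\sqrt S$, and $\|x_i\|^2\le h^2(\Gamma+1)\le2$ on $X_i$.

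We claim that

$$
\lambda_i(r)=\bar\lambda-h\tau_rP_r\quad(r\le k+1),\qquad x_i(r+1)=h\xi_r\quad(r\le k)
$$

is the beginning of a run. All agents have the same multiplier, so $\ell_i(r)=\lambda_i(r)$ on any network. Since $\tau_r\le\tau_j$ for $j\le r$, we have $0\le\lambda_i(r)\le\bar\lambda$. By (18), the multiplier update in (2) holds.

The primal update requires $h\xi_r$ to maximize $P_r^\top x_i$ over $X_i$, and it suffices to check $r\le s$. For $j\ge r$ we have $P_r^\top\xi_j=\|P_r\|^2$. For $j<r$ we have $P_r^\top\xi_j\le\|P_j\|^2\le\|P_r\|^2$. The two remaining generators give non-positive values. This proves the claim.

Throughout the window, every agent's decision equals $hP_s\ge0$. Any convex combination therefore has constraint violation $mh\sqrt\Gamma$. ∎

### 3.3 Proof of Theorem 2

*Sufficiency.* Fix a run and $\varepsilon>0$, and let $B_X=\max_{x\in X}\|x\|$. By Theorem 1 and (5), there is an $N$ such that $\operatorname{dist}(\tilde x(s,s+N-1),X^\star)\le\varepsilon$ for all large $s$. Since $\theta_r\to1$, the arithmetic mean

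$$
\chi(s)=\frac1N\sum_{r=s}^{s+N-1}x(r+1)
$$

differs from $\tilde x(s,s+N-1)$ by $o(1)$. Hence $\operatorname{dist}(\chi(s),X^\star)\le2\varepsilon$ for all $s\ge s_0$, for some $s_0$.

Let $w$ be a finitely supported probability vector. Shifting it by $n$ places changes it by at most $n\,\mathrm{TV}(w)$ in $\ell^1$. Thus $\sum_rw(r)x(r+1)$ is within $NB_X\mathrm{TV}(w)$ of $\sum_sw(s)\chi(s)$. Also, every entry of $w$ is at most $\mathrm{TV}(w)$. Convexity of the distance to $X^\star$ now gives

$$
\operatorname{dist}\Big(\sum_rw(r)x(r+1),X^\star\Big)\le2\varepsilon+(N+2s_0)B_X\,\mathrm{TV}(w).
$$

Under (7), the vector $\sum_rw^i_k(r)x(r+1)$ therefore approaches $X^\star$ for each $i$. If the minimizer is unique, its $i$-th block gives $\bar x_i(k)\to x_i^\star$. In general, $\bar x(k)$ is within $B_X\sum_i\|w^i_k-w^1_k\|_1$ of $\sum_rw^1_k(r)x(r+1)$, and (8) completes the argument.

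*Necessity of (7).* We use Schur's theorem [21]: a weakly convergent sequence in $\ell^1$ converges in norm. The sequences with entries in $\{0,1\}$ span a dense subspace of $\ell^\infty$. So a bounded sequence in $\ell^1$ tends to zero in norm whenever its pairing with every such sequence tends to zero.

Take all entries of $A(k)$ equal to $1/m$, so that $\ell_l(r)=v(r)$ for every agent $l$. Let all variables be scalar, with

$$
g_l(x_l)=x_l,\qquad f_l(x_l)=-\bar\lambda x_l,\qquad\lambda_l(0)=\bar\lambda:=2c(0).
$$

Fix $i$, and set $X_i=[-1,1]$ and $X_l=\{0\}$ for $l\ne i$. Assumption 1 holds, and $0$ is the unique minimizer. The projection is inactive in all runs below.

Suppose that $v(r)=\bar\lambda$, so that every $x_i\in X_i$ is a best response. Given $\zeta_r\in\{0,1\}$, choose $x_i(r+1)=\theta_r\zeta_r$. Then $v(r+1)=\bar\lambda+c(r+1)\zeta_r/m$, so $x_i(r+2)=-\zeta_r$ is a best response, and $v(r+2)=\bar\lambda$.

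We can do this at all even $r$, or, after choosing $x_i(1)=0$, at all odd $r$. Write $w_k=w^i_k$. For either parity and every choice of $\zeta$, validity gives

$$
\bar x_i(k)=\sum_{r\text{ of that parity}}\zeta_r\big(\theta_rw_k(r)-w_k(r+1)\big)\to0 .
$$

Schur's theorem, applied to each parity, yields

$$
\sum_r|w_k(r+1)-\theta_rw_k(r)|\to0. \tag{19}
$$

By (19), any pointwise limit of a subsequence of $w_k$ is a multiple of $(c(r))_{r\ge0}$. It is also summable, so it is zero. Thus $w_k(r)\to0$ for each fixed $r$. Since $\theta_r\to1$,

$$
\mathrm{TV}(w_k)\le w_k(0)+\sum_r|w_k(r+1)-\theta_rw_k(r)|+\sum_r(1-\theta_r)w_k(r)\to0 .
$$

*Necessity of (8).* In the same example, let also $X_j=[-1,1]$ for some $j\ne i$. Every minimizer satisfies $x_i+x_j=0$. For any $\zeta_r\in\{0,1\}$, the choices $x_i(r+1)=\zeta_r=-x_j(r+1)$ keep $v(r)=\bar\lambda$ and so define a run. Validity gives $\sum_r\zeta_r(w^i_k(r)-w^j_k(r))\to0$, and Schur's theorem gives (8). ∎

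### 3.4 Proof of Theorem 3

Stack the vectors $\lambda_i(k)$ and $u_i(k)$ into $\boldsymbol\lambda(k)$ and $u(k)$. Put $W_k=A(k)\otimes I_p$ and

$$
z(k)=\frac{\boldsymbol\lambda(k)-\mathbf 1\otimes v(k)}{c(k)},\qquad
d(k)=\frac{\boldsymbol\lambda(k+1)-\boldsymbol\lambda(k)}{c(k)},\qquad
\omega(k)=\frac{v(k+1)-v(k)}{c(k)}.
$$

Thus $\omega(k)$ is the mean of the blocks of $d(k)$.

For $n=1,2$, the numbers $h_k=c(k)^{-n}\sum_{j\le k}q^{k-j}c(j)^n$ satisfy $h_{k+1}=1+q\theta_k^{-n}h_k$. They are bounded because $\theta_k\to1$. By Lemma 1, $z(k)$ is bounded and $\rho(k)=O(c(k)^2)$. The definitions also give

$$
u(k)=d(k)+(I-W_k)z(k),\qquad(I-W_k)d(k)=(I-W_k)\big(\theta_kz(k+1)-z(k)\big). \tag{20}
$$

In particular, $d(k)$ is bounded.

*Part 1.* Since $x_i(k+1)$ minimizes $L_i(\cdot,\lambda_i(k+1))$, inequality (9) implies

$$
\varphi_i(\lambda)\le\varphi_i(\lambda_i(k+1))+u_i(k)^\top(\lambda-\lambda_i(k+1))\qquad(\lambda\ge0).
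$$

Use this at time $k$ with $\lambda=\lambda_i(k+2)$, and at time $k+1$ with $\lambda=\lambda_i(k+1)$. Adding, and summing over $i$, gives $(u(k+1)-u(k))^\top d(k+1)\le0$. By (20),

$$
u(k+1)-u(k)=d(k+1)-W_kd(k)+\big[(I-W_{k+1})-\theta_k(I-W_k)\big]z(k+1).
$$

The last term tends to zero by hypothesis. Hence $(d(k+1)-W_kd(k))^\top d(k+1)\le o(1)$. As $\|W_k\|\le1$, we obtain

$$
\|d(k+1)\|^2+\|d(k+1)-W_kd(k)\|^2\le\|d(k)\|^2+o(1). \tag{21}
$$

Let $\bar d=\limsup_k\|d(k)\|$, and choose $k_n\to\infty$ with $\|d(k_n)\|\to\bar d$. Induction on $j$ in (21) shows that, for each fixed $j\ge1$,

$$
\|d(k_n-j)\|\to\bar d,\qquad d(k_n-j+1)-W_{k_n-j}\,d(k_n-j)\to0 .
$$

Taking block means gives $\omega(k_n-j)-\omega(k_n)\to0$. Iterating the second relation and using (4) gives

$$
\limsup_n\|d(k_n)-\mathbf 1\otimes\omega(k_n)\|\le m\psi q^j\bar d
$$

for every $j$. Consequently $\|\omega(k_n)\|\to\bar d/\sqrt m$.

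For fixed $N$, the quantity $\delta(k_n-N+1,k_n)$ is the norm of a convex combination of $\omega(k_n-N+1),\dots,\omega(k_n)$. It therefore also tends to $\bar d/\sqrt m$. Proposition 1 and (5) give $\bar d/\sqrt m\le C_1\kappa\sqrt{2/N}$ for every large $N$. Thus $\bar d=0$, and $\omega(k)\to0$. Lemma 2 with $s=k$ now yields

$$
\mathcal E(x(k+1))\le m(1+D)\|\omega(k)\|+\frac{m\rho(k)}{2c(k)}\to0 .
$$

*Part 2.* For an agent $i$ and a vector $b\in\mathbb R^m$ with $\mathbf 1^\top b=0$, consider the scalar data

$$
f_l(x_l)=-x_l,\quad g_l(x_l)=x_l\ \ (\text{all }l),\qquad X_i=[b_i-1,b_i+1],\qquad X_l=\{b_l\}\ \ (l\ne i).
$$

Assumption 1 holds, and $b$ is the unique minimizer. Suppose that for each pair $(i,b)$ some run has $x(k)\to b$. We show that $A(k+1)-A(k)\to0$.

In such a run, $x_i(k)$ is eventually interior to $X_i$. It minimizes $(\lambda_i(k)-1)x_i$, so $\lambda_i(k)=1$ for all large $k$. Since $z(k)$ is bounded, all multipliers tend to $1$. The projection is then eventually inactive, so $u(k)=x(k+1)$ for large $k$. Hence $u(k)\to b$ and $\omega(k)\to0$.

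Let $\Pi=I-\mathbf 1\mathbf 1^\top/m$, and define matrices depending only on the network by

$$
Z(0)=0,\qquad Z(k+1)=A(k)Z(k)+\Pi .
$$

From $\theta_kz(k+1)=A(k)z(k)+\Pi u(k)$ we get $z(k+1)=A(k)z(k)+b+o(1)$, with every term orthogonal to $\mathbf 1$. By (4), $z(k)-Z(k)b\to0$.

On the other hand, $\lambda_i(k)=1$ gives $\theta_kz_i(k+1)-z_i(k)=-\omega(k)\to0$. So the $i$-th entry of $(Z(k+1)-Z(k))b$ tends to zero. This holds for all $i$ and $b$, and $Z(k)\mathbf 1=0$. Therefore $Z(k+1)-Z(k)\to0$.

Now regard $Z(k)$ and $H(k)=I-A(k)$ as operators on the invariant subspace $\mathbf 1^\perp$. There,

$$
H(k)Z(k)=I-(Z(k+1)-Z(k))\to I .
$$

Thus $Z(k)$ is eventually invertible, with $Z(k)^{-1}=(H(k)Z(k))^{-1}H(k)=H(k)+o(1)$. These inverses are bounded, so

$$
H(k+1)-H(k)=-Z(k+1)^{-1}\big(Z(k+1)-Z(k)\big)Z(k)^{-1}+o(1)\to0 .
$$

Since $A(k+1)-A(k)$ annihilates $\mathbf 1$, it tends to zero on all of $\mathbb R^m$. ∎

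## 4 Examples

We take $c(k)=1/(k+1)$, the step-size used for the vehicle charging problem in [1].

**Repeated refreshes.** Suppose that at time $k$ agent $i$ reports $\tilde x_i(s_i(k),k)$, and let $N_i=k-s_i(k)+1$. Its weights have total variation $2c(s_i)/\sigma(s_i,k)$, which lies between $2/N_i$ and $2\sqrt{\Gamma(s_i,k)}$. By (5), condition (7) is equivalent to $N_i\to\infty$ for all $i$. For $s_i\ge s_j$,

$$
\|w^i_k-w^j_k\|_1=2\Big(1-\frac{\sigma(s_i,k)}{\sigma(s_j,k)}\Big).
$$

With a unique minimizer, the agents may therefore choose their growing windows independently. For validity on all problems, the ratios $\sigma(s_i,k)/\sigma(s_j,k)$ must tend to $1$. The single refresh of [1] meets this condition. A rule in which one agent keeps the last half of its history and another the last third does not.

**Exponential forgetting.** Let $\bar x(k)=(1-\beta_k)\bar x(k-1)+\beta_kx(k+1)$, which is the form of the primal estimate in the volume algorithm [9]. Assume $\beta_0=1$, $\beta_k\downarrow0$ and $\sum_k\beta_k=\infty$. The weights $w_k(r)=\beta_r\prod_{j=r+1}^k(1-\beta_j)$ tend to zero for fixed $r$. They satisfy $w_k(r)-w_k(r-1)\le\beta_rw_k(r)$, with $w_k(-1)=0$. Total variation is twice the total rise, so

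$$
\mathrm{TV}(w_k)\le2\sum_r\beta_rw_k(r)\to0 .
$$

The rule is thus valid for Algorithm 1, with no relation required between $\beta_k$ and $c(k)$.

**Two coupling constraints.** The instance in Theorem 1 has growing dimension, but the term $1/\sqrt N$ in (6) is already necessary for $p=2$. Fix $N$ and put $\varepsilon=1/\sqrt{8N}$. Give every agent the triangle $X_i$ with vertices $(\pm1,\varepsilon)$ and $(0,-\varepsilon)$, together with

$$
g_i(x_i)=x_i,\qquad f_i(x_i)=-\mathbf 1^\top x_i,\qquad\lambda_i(0)=\mathbf 1 .
$$

The origin is interior to $X_i$, so Assumption 1 holds. The numbers $b_r=\int_0^1t^r/(1+t)\,dt$ satisfy $b_r+b_{r+1}=c(r)$ and $c(r)/2<b_r<c(r)$.

Take any $s\ge N$ and $k=s+N-1$. While the multipliers equal $\mathbf 1$, every point of $X_i$ is a best response. Let all agents choose $x_i(r)=0$ for $1\le r<s$, and then $x_i(s)=(b_s/c(s-1),\varepsilon)$. We claim that for $s\le r\le k$,

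$$
\lambda_i(r)-\mathbf 1=\big((-1)^{r-s}b_r,\ \varepsilon\,\sigma(s-1,r-1)\big),\qquad x_i(r+1)=\big((-1)^{r-s+1},\ \varepsilon\big).
$$

At the stated multiplier, the stated vertex is the unique best response, because

$$
2\varepsilon^2\sigma(s-1,r-1)\le\frac1{4s}\le\frac{c(k)}2<b_r .
$$

The identity $b_r+b_{r+1}=c(r)$ then gives the next multiplier, and the claim follows by induction. Every average of these $N$ decisions violates the second constraint by $m/\sqrt{8N}$, however late the window starts.

## 5 Concluding remarks

For regular step-sizes, primal recovery in the algorithm of [1] requires a memory that tends to infinity, but at no prescribed rate. For every admissible step-size, $\Gamma$ gives the worst-case price of a refresh. The exact proximal step removes the need for memory precisely when the mixing matrices vary slowly.

Some regularity is needed for window length alone to control the error. If $c(s-1)\ge\sigma(s,k)$, then $\Gamma(s,k)\ge1/4$, however long the window is.

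Our negative results for Algorithm 1 use its freedom to choose among minimizers, and we have not examined whether a prescribed tie-breaking rule enlarges the class of valid weights. We also leave open the sharp error for irregular step-sizes when $p$ is fixed, and the best dependence of $C$ on the network.

## Appendix

Write $\tau_r=\sigma(r,k)$ and $\gamma_r=c(r)/\tau_r$, so that $\Gamma=\sum_{r\le s}\gamma_r^2$.

**Proof of (17).** The first inequality is $\gamma_0^2\le\Gamma$, and the lower bound $1/N$ is the Cauchy–Schwarz inequality. If $\tau_s\ge\tau_0/2$, then

$$
\tau_s^{-2}\sum_{r=s}^kc(r)^2\le\frac{4S}{\tau_0^2}\le\frac{4S}{c(0)^2}\Gamma .
$$

If $\tau_s<\tau_0/2$, monotonicity of $c$ gives

$$
\tau_s^{-2}\sum_{r=s}^kc(r)^2\le\frac{c(s)}{\tau_s}\le2c(s)\Big(\frac1{\tau_s}-\frac1{\tau_0}\Big)=2\sum_{r<s}\frac{c(s)c(r)}{\tau_r\tau_{r+1}}\le2\sum_{r<s}\gamma_r\gamma_{r+1}\le2\Gamma .
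$$

This suffices because $S\ge c(0)^2$. ∎

**Proof of (5).** For $k/2\le r\le s$ we have $c(r)\le\kappa c(k)$, so $\gamma_r\le\kappa/(k-r+1)$. These indices contribute at most $\kappa^2\sum_{n\ge N}n^{-2}\le2\kappa^2/N$.

The other indices contribute at most $\epsilon(k):=\sum_{r<k/2}\gamma_r^2$. For $r<k/2$ we have $\tau_r\ge(r+1)c(2r)$, so $\gamma_r\le\kappa/(r+1)$. Each $\gamma_r$ tends to zero as $k\to\infty$, and dominated convergence gives $\epsilon(k)\to0$. ∎

**Proof of (6).** By (5), $\Gamma$ is bounded, so the minimum with $1$ only affects constants. The lower bound follows from (17). For the upper bound it suffices to show $\epsilon(k)=O(\tau_0^{-2})$.

If $\nu<1$, then $\tau_r\asymp\tau_0\asymp k^{1-\nu}$ for $r<k/2$, and the claim follows from $S<\infty$. If $\nu=1$, then $\tau_r\asymp\tau_0\asymp\log(k+2)$ for $r\le\sqrt k$, so these indices contribute $O(\tau_0^{-2})$. The rest contribute at most $\kappa^2\sum_{r>\sqrt k}(r+1)^{-2}=O(k^{-1/2})$, which is also $O(\tau_0^{-2})$. ∎
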